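# Prescribing Pareto Frontiers in Prompt-LTL Realizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strategy realizing a formula of Prompt Linear Temporal Logic has two costs: its number $n$ of memory states and the bound $k$ it guarantees for the prompt eventualities. One can be traded for the other. We ask which tradeoff curves occur.

We show that a family of curves is produced *exactly* by formulas of polynomial size, over polynomially many propositions, under four conditions: $n$ is at most doubly exponential, $k/n$ is at most exponential, every point can be verified nondeterministically in time $n$ times an exponential, and the least bound is computable in exponential time. The first three conditions are also necessary, up to a factor $1+\varepsilon$ in $k$. The fourth cannot be dropped unless 2EXPTIME = 2NEXPTIME. It follows that a formula can have doubly-exponentially many Pareto positions. Also, unless these two classes coincide, the size of the smallest strategy cannot be approximated within any polynomial of the optimum in doubly-exponential time, even for LTL.

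## 1 Introduction

A Prompt-LTL specification need not have a best implementation, since a faster one may need more memory. The solution of the synthesis problem is therefore a curve: the Pareto frontier between memory and bound. We investigate which curves a short specification can have.

In the realizability problem, an input player and an output player alternately choose truth values for their propositions. The output player wins if the resulting sequence satisfies a given formula. For Linear Temporal Logic (LTL), the problem is 2EXPTIME-complete [18]. Parametric LTL [2] and its fragment Prompt-LTL [12] add eventualities whose waiting time is limited by a parameter. Kupferman, Piterman, and Vardi showed that asking for some suitable bound does not increase the complexity [12]. Zimmermann studied the computation of the least bound [20], while bounded synthesis [6] minimizes the memory instead.

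Tentrup, Weinert, and Zimmermann [19] brought the two measures together. They approximated the least bound within a factor of two in doubly-exponential time, observed a tradeoff with memory in their experiments, and introduced Pareto positions to describe it. They proved that a formula has at most doubly-exponentially many such positions, and that the bound at a position exceeds the memory by at most an exponential factor. They also gave two families of examples, the richer of which has linearly many positions. We know of no later work on the possible shapes of the frontier.

### 1.1 Our Contributions

We show that the two restrictions just mentioned are nearly the only geometric ones. What remains is a restriction on computational complexity.

Consider a family of curves indexed by words $x$. We call it *admissible* if its points satisfy $n\le 2^{2^{\mathrm{poly}(|x|)}}$ and $k\le n\cdot 2^{\mathrm{poly}(|x|)}$, and can be verified in nondeterministic time $n\cdot 2^{\mathrm{poly}(|x|)}$.

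Suppose that a family is admissible and that its least bounds are computable in exponential time, for instance because they are zero. Then one can construct, in polynomial time, formulas with exactly these Pareto positions (Theorem 1). The formulas use one prompt operator and polynomially many propositions. Conversely, the frontiers of arbitrary formulas agree with an admissible family up to a factor $1+\varepsilon$ in the bound, with no error in the memory (Theorem 2). For frontiers that reach the bound zero, this is a characterization up to that factor, in the spirit of Jones and Selman's description of first-order spectra [10].

As a consequence, the lower bound on the number of Pareto positions rises from linear to doubly exponential, which matches [19] up to a polynomial in the formula size. Furthermore, the approximation result of [19] does not extend to the frontier unless 2EXPTIME = 2NEXPTIME. This remains true if the memory may be exceeded quasi-polynomially.

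The closest hardness results we know concern explicit inputs. Finding smallest strategies in safety games is NP-complete [15], and smallest consistent finite automata are NP-hard to approximate within any polynomial [16]. We need more than such a gap. The output player has to prove a statement with essentially $n$ states, and must be unable to prove a false one with a prescribed doubly-exponential number of states, however small $n$ is.

To this end, we construct a low-degree test of nearly linear size that remains sound when every query is answered by a list far longer than the whole proof. It combines the recursion of Ben-Sasson and Sudan [5] with an argument of Kalev and Ta-Shma [11]. Reading consistent lists as an approximate covering space follows Gotlib and Kaufman [7], whose tester reads entire lists.

## 2 Definitions

Logarithms have base two, and numbers given to a machine are written in binary.

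### 2.1 Prompt-LTL

Formulas are given by
$$\varphi::=p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\mathbf X\varphi\mid\varphi\,\mathbf U\,\varphi\mid\varphi\,\mathbf R\,\varphi\mid\mathbf{F_P}\varphi .$$
They are evaluated on an infinite word $w$ with respect to a bound $k\ge0$, written $(w,k)\models\varphi$. The formula $\mathbf{F_P}\psi$ holds at position $i$ if $\psi$ holds at one of the positions $i,\dots,i+k$. The other operators, including the derived $\mathbf F$ and $\mathbf G$, are those of LTL. We negate LTL subformulas freely. The size $|\varphi|$ is the number of subformulas.

### 2.2 Realizability and Pareto Positions

Every formula comes with a partition of its propositions into inputs $I$ and outputs $O$. In each round, Player $I$ picks a subset of $I$, and then Player $O$ picks a subset of $O$. A strategy with $n$ states is a Mealy machine with $n$ states, input alphabet $2^I$, and output alphabet $2^O$. It *realizes* $\varphi$ with bound $k$ if all its plays satisfy $\varphi$ with respect to $k$.

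Let $\mathcal R(\varphi)$ be the set of pairs $(n,k)$ such that a strategy with at most $n$ states realizes $\varphi$ with bound $k$. A *staircase* is an upward-closed subset of $\mathbb N_{\ge1}\times\mathbb N$, and its minimal elements are its *corners*. The *Pareto positions* of $\varphi$ are the corners of $\mathcal R(\varphi)$.

**Proposition 1.** Let $\varphi$ be realizable with some bound.

1. $\mathcal R(\varphi)$ contains a pair with both entries at most $2^{2^{O(|\varphi|)}}$ [12].
2. If $(n,k)\in\mathcal R(\varphi)$ for some $k$, then this holds for some $k\le n\cdot2^{O(|\varphi|)}$ [2; 19, Lemma 5].

A family $(S_x)_{x\in\{0,1\}^*}$ of staircases is *admissible* if there are a polynomial $b=b(|x|)$ and a nondeterministic multi-tape Turing machine $\mathfrak M$ with the following properties.

* **(A1)** Every corner $(n,k)$ of $S_x$ satisfies $n\le2^{2^b}$ and $k\le2^bn$.
* **(A2)** $\mathfrak M$ accepts $(x,n,k)$ only if $(n,k)\in S_x$. If $(n,k)$ is a corner, then it has an accepting run of at most $2^bn$ steps.

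Both conditions are preserved when $b$ is increased.

### 2.3 The Alternating Color Technique

We use a routine refinement of the technique of [12]. A *coloring* of a word adds truth values of a fresh proposition $p$, which must change infinitely often. It is *$j$-spaced* if all maximal monochromatic blocks have length at least $j$, and *$j$-bounded* if they have length at most $j$.

For $c\ge2$, the LTL formula $\mathrm{rel}_c(\varphi)$ is obtained by replacing every $\mathbf{F_P}\psi$ by $\psi_c$, where
$$\psi_0=\mathrm{rel}_c(\psi),\qquad \psi_{i+1}=(p\,\mathbf U\,\psi_i)\vee(\neg p\,\mathbf U\,\psi_i).$$
It has size $O(c|\varphi|)$.

**Lemma 1.** If $(w,(c-1)j)\models\varphi$, then every $j$-spaced coloring of $w$ satisfies $\mathrm{rel}_c(\varphi)$. If some $j$-bounded coloring of $w$ satisfies $\mathrm{rel}_c(\varphi)$, then $(w,cj)\models\varphi$.

*Proof.* The formula $\psi_c$ says that $\psi_0$ holds after at most $c$ monochromatic stretches. In a $j$-spaced coloring, $(c-1)j$ consecutive positions meet at most $c$ blocks. In a $j$-bounded one, $c$ stretches cover at most $cj$ positions. Both claims follow by induction on $\varphi$. ∎

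## 3 Testing Polynomials Against Long Lists

Player $O$ will have to exhibit a run of $\mathfrak M$, of which a formula can follow only a tiny part at a time. With spare memory, she can answer the same question differently at different times. In this section we encode runs so that this does not help her.

A *network* is a directed graph that is connected when directions are ignored. Every node has a set of labels, and every edge carries a map from the labels of its source to those of its target. A *list assignment* gives every node $t$ a nonempty set $A_t$ of labels, such that every edge maps the list of its source **onto** the list of its target. A *solution* is a list assignment consisting of singletons.

Let $b$ be sufficiently large, and put
$$L=2^{2^{b+1}},\qquad s=2^{b+3},\qquad K=2^{Cb},\qquad\eta=s/K,$$
where the integer $C$ is an absolute constant fixed in Lemma 4. Then $s\le K\le L$ and $2KL^2<2^s$. A quantity is *small* if it is $2^{O(b^2)}$.

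Fix a prime field $\mathbb F$ and an element $\gamma\in\mathbb F^*$ of order $L^3$. A *degree bound* is a power of two $d$ with $2\le d\le L$. A polynomial obeys it in a variable if its degree in that variable is less than $d$. Let $H_d$ be the subgroup of $\langle\gamma\rangle$ of order $Kd$. Since $Kd^2\le L^3$, the cosets $\gamma^iH_d$ with $0\le i<d$ are disjoint.

Our polynomials have coefficients in a finite-dimensional $\mathbb F$-vector space $W$. Let $\Gamma$ be the list of maps $z\mapsto\gamma^iz$ for $0\le i<s$. A *pattern* $\Omega$ is a list of maps of the form $z\mapsto\lambda z^j$ that begins with $\Gamma$. The *view* of $f(Z)$ at $z\in H_d$ is
$$f|_z=(f(\omega(z)))_{\omega\in\Omega}\in W^\Omega .$$
For $\Omega=\Gamma$, this is a symbol of a folded Reed–Solomon code [9].

If there are several variables, each has its own degree bound and pattern. Taking the view in one variable gives a polynomial in the others, and these operations commute. The view of a distribution is its image distribution. We write $\Delta$ for total variation distance and $\mathcal U(A)$ for the uniform distribution on $A$. Averages over $H_d$ are uniform.

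First, we show that a typical view identifies a polynomial within any set of size $2L$. The proof adapts the argument of Kalev and Ta-Shma [11] from derivatives to shifts.

**Lemma 2.** Let $M$ be a nonempty set of at most $2L$ univariate polynomials with degree bound $d$. There are *decoders* $D_z$, for $z\in H_d$, from views to $M$ such that every $f\in M$ satisfies $\Pr_z[D_z(f|_z)\ne f]\le\eta$. For bivariate polynomials, the same holds with $2\eta$.

*Proof.* We may assume $\Omega=\Gamma$. As $|\mathbb F|>2L^2$, some linear map $W\to\mathbb F$ keeps the members of $M$ distinct. So we may also assume $W=\mathbb F$.

The members of $M$ have at most $2L\cdot Kd<2^s$ views. Hence some nonzero multilinear polynomial $Q_0(T_0,\dots,T_{s-1})$ vanishes on all of them. For multilinear $Q$, put
$$Q[f]=Q(f(Z),f(\gamma Z),\dots,f(\gamma^{s-1}Z)).$$
This has degree less than $sd\le|H_d|$, so $Q_0[f]=0$ for all $f\in M$.

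As long as $Q_j$ is not constant, write $Q_j=Q_{j+1}T_{m_j}+R_j$, where $T_{m_j}$ is its last variable and $Q_{j+1},R_j$ involve only earlier ones. The sequence ends with a nonzero constant. Let $j(f)$ be the least $j$ with $Q_{j+1}[f]\neq0$. Call $z$ *good* for $f$ if $Q_{j(f)+1}[f]$ has no root among $z,\gamma z,\dots,\gamma^{d-1}z$. By disjointness of the cosets, every root spoils at most one $z$. So all but an $\eta$-fraction of $H_d$ is good for $f$.

Suppose that $z$ is good for both $f$ and $g$, and that $f|_z=g|_z$. The value $Q_j[f](z)$ depends only on the view, and it is first nonzero for $j=j(f)+1$. Hence $j(f)=j(g)=:j$. For $i=0,\dots,d-1$, the equation $Q_j[f](\gamma^iz)=0$ determines $f(\gamma^{i+m_j}z)$ from the preceding $m_j$ values, because its coefficient is nonzero. The same recurrence holds for $g$. Thus $f$ and $g$ agree at $d$ points and are equal.

We can therefore let $D_z$ return the unique polynomial with the given view for which $z$ is good, if there is one. For two variables, decode one variable after the other. ∎

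The next step uses the bivariate test of Polishchuk and Spielman.

**Proposition 2** ([17]; see [5] for this form). There is a constant $C_0$ with the following property. Let $S,T$ be subsets of a finite field, and let $a\le|S|/8$ and $a'\le|T|/8$. Let $g_v$, for $v\in T$, be polynomials of degree less than $a$. Let $h_u$, for $u\in S$, be polynomials of degree less than $a'$. If $g_v(u)\neq h_u(v)$ for a $\delta$-fraction of $S\times T$, then some $F(U,V)$ of degrees less than $a$ and $a'$ satisfies $F(u,v)=h_u(v)$ outside a $C_0\delta$-fraction.

Consider variables $Y,U,V$ with degree bounds $d,a,a'$ and patterns $\Gamma,\Gamma,\Theta$. Let $y,u,v$ range over $H_d,H_a,H_{a'}$. For every $y$, let $\mu_y$ be a distribution on polynomials in $U,V$ with coefficients in $W^\Gamma$. Likewise, let $\mu_u$ be a distribution on polynomials in $Y,V$ over $W^\Gamma$, and $\mu_v$ one on polynomials in $Y,U$ over $W^\Theta$.

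**Lemma 3.** Suppose that all these distributions have supports of size at most $L$. Suppose also that there are distributions $\nu_{yuv}$ from which each of $\mu_y|_{u,v}$, $\mu_u|_{y,v}$, and $\mu_v|_{y,u}$ has average distance at most $\delta$. Then there is a distribution $\mu$ on at most $L$ polynomials in $Y,U,V$ over $W$ with
$$\mathbb E_v\,\Delta(\mu|_v,\mu_v)=O(\delta+\eta).$$

*Proof.* Both $\mu_y|_v$ and $\mu_v|_y$ are distributions on polynomials in $U$. Applying Lemma 2 to the union of their supports gives
$$\mathbb E_{y,v}\,\Delta(\mu_y|_v,\mu_v|_y)\le\delta_0:=2\delta+2\eta.\tag{1}$$
The same holds with $u$ in place of $v$.

Take decoders in the variable $Y$ as follows: $D^v_y$ for the support of $\mu_v$, $D^u_y$ for the support of $\mu_u$, and $D^{uv}_y$ for the union of the supports of $\mu_v|_u$ and $\mu_u|_v$. Draw $y,u,v$ independently, draw $f$ from $\mu_y$, and put
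$$g_v=D^v_y(f|_v),\qquad h_u=D^u_y(f|_u).$$

Consider the equation $D^v_y(\ell)|_u=D_y^{uv}(\ell|_u)$, where $\ell$ is a polynomial in $U$. If $\ell=g|_y$ with $g$ drawn from $\mu_v$, then both sides equal $g|_u$ except with probability $2\eta$. By (1), the equation therefore holds for $\ell=f|_v$ except with probability $\delta_0+2\eta$. In that case it reads $g_v|_u=D^{uv}_y(f|_{u,v})$. The symmetric argument gives the same right-hand side for $h_u|_v$. Hence
$$\Pr[\,g_v|_u\ne h_u|_v\,]\le2\delta_0+4\eta.\tag{2}$$
The same comparison shows that the distribution of $g_v$, given $y$ and $v$, has average distance at most $\delta_0+\eta$ from $\mu_v$.

Now fix $y$ and $f$. Let $\delta'$ be the fraction of pairs $(u,v)$ with $g_v|_u\neq h_u|_v$. Identify the space of polynomials in $Y$ over $W$ with an extension field of $\mathbb F$ of the same dimension. Then $g_v$ is a tuple $(g_v^\theta)_{\theta\in\Theta}$ of polynomials in $U$ over this field, and $h_u$ is a tuple of polynomials in $V$.

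Apply Proposition 2 to the components $g_v^{\mathrm{id}}$ and $h_u^{\mathrm{id}}$ that belong to the identity map, and call the result $F$. Distinct polynomials disagree on more than half of the points. So $F(u,V)=h_u^{\mathrm{id}}(V)$ outside a $2C_0\delta'$-fraction of the $u$. For such a $u$, the equality $g_v|_u=h_u|_v$ implies
$$g_v^\theta(u)=h_u^{\mathrm{id}}(\theta(v))=F(u,\theta(v))\qquad\text{for all }\theta\in\Theta.$$
If this holds for half of the $u$, then $g_v=F|_v$. Thus $g_v=F|_v$ outside a $2(1+2C_0)\delta'$-fraction of the $v$.

For fixed $y$, the polynomial $F$ is a function of $f$, so its distribution has support of size at most $L$. By (2) and the remark following it, this distribution satisfies the required estimate on average over $y$, and hence for some $y$. ∎

We now define a network $\mathcal N(W;d_1,\Omega_1;d_2,\Omega_2)$ for polynomials $f(Y,Z)$ with the indicated degree bounds and patterns. It has a *terminal* for every $(y,z)\in H_{d_1}\times H_{d_2}$, with labels in $W^{\Omega_1\times\Omega_2}$.

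If $d_1=d_2=2$, there is one further node. Its labels are the polynomials $f$, and it has an edge $f\mapsto f|_{y,z}$ to every terminal.

Otherwise, assume $d_2\ge d_1$, exchanging the variables if necessary. Write $d_2=aa'$ with powers of two $a'\le a\le2a'$. The equation
$$f(Y,Z)=F(Y,Z,Z^a)$$
defines a bijection between the polynomials $f$ and the polynomials $F(Y,U,V)$ with degree bounds $d_1,a,a'$. For every $v\in H_{a'}$, fix $\zeta_v\in H_{d_2}$ with $\zeta_v^a=v$. The map
$$(u,v)\mapsto z=\zeta_vu^K$$
from $H_a\times H_{a'}$ onto $H_{d_2}$ is $K$-to-one, and it satisfies $z^a=v$.

Define patterns $\Theta$ and $\Omega_v$ by extending $\Gamma$. For every $\omega(z)=\lambda z^j$ in $\Omega_2$, add the map $v\mapsto\lambda^av^j$ to $\Theta$ and the map $u\mapsto\omega(\zeta_vu^K)$ to $\Omega_v$. Besides its terminals, the network contains:

* for every $y\in H_{d_1}$, a copy of $\mathcal N(W^\Gamma;a,\Gamma;a',\Theta)$;
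* for every $u\in H_a$, a copy of $\mathcal N(W^\Gamma;d_1,\Gamma;a',\Theta)$;
* for every $v\in H_{a'}$, a copy of $\mathcal N(W^\Theta;d_1,\Omega_1;a,\Omega_v)$;
* for every $(y,u,v)$, a *grid node* with labels in $W^{\Gamma\times\Gamma\times\Theta}$.

The grid node $(y,u,v)$ receives an edge from the corresponding terminal in each of the copies $y$, $u$, and $v$. These edges select the entries indexed by $\Gamma\times\Gamma\times\Theta$.

Moreover, the terminal $(y,u)$ of the copy $v$ has an edge to the new terminal $(y,z)$ with $z=\zeta_vu^K$. For each $\omega\in\Omega_2$, this edge selects the entries indexed by the two maps added for $\omega$. These maps evaluate to $\omega(z)$ and $\omega(z)^a$, so the edge sends the view of $F$ to the view of $f$.

**Lemma 4.** The network has the following properties.

1. For every $f$, some solution labels each terminal $t$ by $f|_t$.
2. For every list assignment with lists of size at most $L$, there is a distribution $\mu$ on at most $L$ polynomials with $\mathbb E_t\,\Delta(\mu|_t,\mathcal U(A_t))\le1/2$, where $t$ ranges over the terminals.
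3. If $\dim W$, $|\Omega_1|$, and $|\Omega_2|$ are $2^{O(b)}$, then there are at most $d_1d_2\cdot2^{O(b^2)}$ nodes, each of degree $2^{O(b)}$. Names and labels of nodes have small length. Incident edges and their maps can be computed in small time.

*Proof.* For 1, label the copies inductively according to $F|_y$, $F|_u$, and $F|_v$. Connectivity also follows by induction.

Call $\lceil\log\log d\rceil\le b+1$ the level of $d$. Both $a$ and $a'$ have smaller level than $d_2$. So the larger of the two levels drops after at most two steps, and the recursion has depth $h\le2b+2$.

For 3, induction bounds the number of nodes by $d_1d_2(5K)^{h+3}$. Degrees are at most $4K^2$. A step lengthens the patterns by at most $s$ and multiplies $\dim W$ by the length of a pattern, so labels are small. Here and below, we take $\log|\mathbb F|=O(\log L)$. A node is named by its sequence of recursive choices. Group elements are written as exponents of $\gamma$, which makes $\zeta_v$ and all edges easy to compute.

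For 2, we need an observation. Let $\Delta(\nu,\mathcal U(A))\le\delta$, and let $\pi$ be a map. Suppose that some function recovers a sample of $\nu$ from its image under $\pi$, except with probability $\delta'$. Then $\pi$ is injective on a $(1-\delta-\delta')$-fraction of $A$. Both $\pi\,\mathcal U(A)$ and $\mathcal U(\pi A)$ give every element of $\pi A$ mass at least $1/|A|$. Their distance is thus at most $\delta+\delta'$, and
$$\Delta(\pi\nu,\mathcal U(\pi A))\le2\delta+\delta'.\tag{3}$$

We prove 2 with $C_1^{h+1}\eta$ in place of $1/2$, for an absolute constant $C_1$, by induction on the depth $h$. For $h=0$, take the uniform distribution on the list of the non-terminal node. Lemma 2 and (3) give the estimate $2\eta$.

In the inductive step, the copies yield distributions $\mu_y,\mu_u,\mu_v$, each with error at most $\delta=C_1^h\eta$. Let $\nu_{yuv}$ be uniform on the list of the grid node. The edges from the copies $y$ and $u$ only reorder entries. The edges from a copy $v$ retain the view with patterns $\Gamma,\Gamma$, from which Lemma 2 recovers a sample of $\mu_v$ with average error $2\eta$. By (3), the hypothesis of Lemma 3 holds with $2\delta+2\eta$.

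We obtain a distribution $\mu$ on at most $L$ polynomials $F$. At the terminals of the copies $v$, its views have average distance $O(\delta+\eta)$ from the uniform distributions on the lists. The edges to the new terminals retain $f|_{y,z}$ at a uniformly distributed $(y,z)$. From this, Lemma 2 recovers $f$, and hence $F$, with average error $2\eta$. A second application of (3) bounds the error at the new terminals by $O(\delta+\eta)$. This completes the induction if $C_1$ is large enough.

Finally, choose $C$ so that $C_1^{2b+3}\eta\le1/2$. ∎

It remains to encode runs as polynomials. We do this in the standard way, by sorting and arithmetization [8, 5].

**Lemma 5.** Fix a nondeterministic multi-tape machine $\mathfrak M$. For every input of length $2^{O(b)}$ and every degree bound $N$, there is a network with at most $N\cdot2^{O(b^2)}$ nodes in which certain labels are declared *legal*, such that the following hold.

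1. If $\mathfrak M$ accepts in fewer than $N$ steps, then there is a solution with legal labels.
2. If there is a list assignment with legal labels and lists of size at most $L$, then $\mathfrak M$ accepts.

The remaining bounds of Lemma 4.3 apply, and legality is decidable in small time.

*Proof.* We describe an accepting run, padded to $N$ configurations, by a table of bits with rows indexed by $\mathbb Z_N$. Each row contains a counter that increases by one modulo $N$ from row to row. After rotating the table, we may assume that it equals the index.

Row $i$ also contains the state, transition, head positions, and scanned symbols at time $i$. For every tape, the records (position, time, symbol read, symbol written) are sorted by Batcher's bitonic network [4]. Row $i$ contains the record on wire $i$ in each of the $O(\log^2N)$ layers. Every comparator joins wires $i$ and $i\pm2^j$ for some $j$.

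We check the first and last state, consecutive steps, and the comparators. In the sorted order, we check that every read returns the preceding write to that cell, or the initial content if there is none. All checks for row $i$ are performed by one circuit of size $2^{O(b)}$, which reads the rows $i$ and $i\pm2^j$ for $j<\log N$. Add its gate values as columns, and force all entries to be $0$ or $1$. This gives $w=2^{O(b)}$ columns and, after padding, $w$ quadratic equations over $\mathbb F$. Some table satisfies them at every row if, and only if, $\mathfrak M$ accepts in fewer than $N$ steps.

Let $\xi\in\langle\gamma\rangle$ have order $N$. Interpolate the table by a polynomial $A(Z)$ over $\mathbb F^w$ of degree less than $N$, so that $A(\xi^i)$ is row $i$. Substituting $A(Z)$ and the $A(\xi^{\pm2^j}Z)$ into the equations gives a polynomial $P_A(Z)$ over $\mathbb F^w$ of degree less than $2N$. The table is correct if, and only if,
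$$P_A(Z)=(Z^N-1)B(Z)\tag{4}$$
for some $B$ of degree less than $N$.

Take $\mathcal N(\mathbb F^{2w};2,\Gamma;N,\Omega)$, where $\Omega$ extends $\Gamma$ by the maps $z\mapsto\xi^{\pm2^j}z$. A label of the terminal $(y,z)$ provides values for $(A,B)=f(y,\cdot)$ at $z$ and its shifts. It is legal if these values satisfy (4) at $z$. All labels of other nodes are legal.

Claim 1 follows from Lemma 4.1 with $f(Y,Z)=(A(Z),B(Z))$. For claim 2, Lemma 4.2 yields an $f$ whose view is legal at half of the terminals or more. For some $y$, the polynomial $f(y,\cdot)$ then satisfies (4) at $KN/2\ge2N$ points, and hence identically. ∎

## 4 Realizing Admissible Frontiers

We now translate succinctly described games into formulas, keeping exact track of memory and time. As usual in lower bounds for LTL, the play lists computations of a Turing machine. In addition, Player $I$ stores a short register for Player $O$, which absorbs all small factors.

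Fix a deterministic one-tape machine $E$. Let $x$ be a word, and let $\ell,\rho,r\ge1$ satisfy $2\rho+2\le\ell$. The *vertices* are the words in $\{0,1\}^\ell$. The inputs of $E$ are tuples $(x,v,e,v')$, written on parallel tracks, where $v,v'$ are vertices and $e\in\{0,1\}$. Assume that these inputs are shorter than $2^\rho$ and that $E$ halts on them in fewer than $2^\rho$ steps. If it accepts, then $v'$ is an *$e$-successor* of $v$. We think of $e$ as a move of Player $I$ and of $v'$ as the reply.

A set of vertices is *closed* if it contains $0^\ell$ and, for each of its members and each $e$, an $e$-successor of that member.

Put $\Lambda=4^\rho$. A vertex is *marked* if its first bit is $1$. Its next $2\rho+1$ bits encode its *delay*, and vertices with delay above $\Lambda$ have no successors. The *waiting word* of a path is obtained by replacing each vertex of delay $u$ by $1^u0^{\Lambda-u}$.

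**Lemma 6.** In time polynomial in $|x|+\rho+r$, one can construct a formula $\varphi$ with one occurrence of $\mathbf{F_P}$ such that the following hold for all $n$ and $k$.

1. Suppose that some closed set has at most $n$ marked and at most $(2^r-1)n$ unmarked vertices, and that no path in it has $1^{k+1}$ in its waiting word. Then $(n,k)\in\mathcal R(\varphi)$.
2. If $(n,k)\in\mathcal R(\varphi)$, then some closed set has at most $2^rn$ vertices, of which at most $n$ are marked. Moreover, each of its vertices starts an infinite path whose waiting word avoids $1^{k+1}$.

*Proof.* The inputs are an address $a$ and a probe $j$ of $2\rho$ bits each, a register $g$ of $r$ bits, and a bit $e$. The outputs are a tableau symbol of $E$, a number $u$ of $2\rho+1$ bits, a register $g'$, and a proposition $\mathit{wait}$. We put
$$\varphi=\alpha\to(\beta\wedge\mathbf G\,\mathbf{F_P}\neg\mathit{wait})$$
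for LTL formulas $\alpha$ and $\beta$.

The assumption $\alpha$ says that $a$ starts at zero and counts modulo $\Lambda$. This divides the play into *phases* of $\Lambda$ rounds. It also says that $g$ and $e$ are constant within a phase, that $g=1$ in the first phase, and that in every later phase $g$ equals the last value of $g'$ in the previous one. Player $I$ can always continue to satisfy $\alpha$.

We read the symbols of a phase as a $2^\rho\times2^\rho$ table. The guarantee $\beta$ is meant to say the following.

* (a) The first row is the initial configuration of $E$ on $(x,v,e,v')$ for some $v,v'$, and the rejecting state never occurs. In the first phase, $v=0^\ell$.
* (b) The number $u$ is constant within the phase and equals the delay of $v$. The proposition $\mathit{wait}$ holds exactly when $a<u$.
* (c) If $v$ is marked, then $g=0$.
* (d) Every cell below the first row follows from the at most three cells above it. Every bit of $v'$ equals the corresponding bit of $v$ in the next phase.

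Conditions (a)–(c) have formulas of polynomial size, since the current address is part of the input.

Condition (d) is a conjunction of safety properties $\beta_J$, one for every address $J$. Each forbids certain combinations of the symbol at $J$ with the symbols at the next occurrences of at most three addresses $J+\mathrm{const}$. Such an occurrence is accessed by
$$\mathbf X\big(a\ne J+\mathrm{const}\ \ \mathbf U\ \ (a=J+\mathrm{const}\wedge\cdots)\big).$$
So $\beta_J$ is a single formula of polynomial size in which the bits of $J$ occur as Boolean parameters. To obtain $\beta$, replace the $i$-th bit of $J$ by $\mathbf{GF}j_i$, whose truth value does not depend on the position, and add (a)–(c).

For 1, choose successors within the closed set. Encode its vertices injectively as pairs (state, register) with $n$ states. Give marked vertices the register $0$, and give $0^\ell$ the initial state and the register $1$. During a phase, the state and the current input determine $v$, $e$, $v'$, and the address, and hence the required output. In the last round of the phase, the strategy outputs the register of $v'$ and moves to the state of $v'$. Every play satisfying $\alpha$ then satisfies all $\beta_J$ and has at most $k$ consecutive waiting rounds.

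For 2, fix a realizing strategy with at most $n$ states. Call one of its plays *regular* if it satisfies $\alpha$ and the probe is always zero. A regular play satisfies every $\beta_J$. Otherwise, a finite prefix would witness the violation, and Player $I$ could falsify $\varphi$ by setting the probe to $J$ from then on.

Hence the vertices $v$ of the phases of regular plays form a closed set. Note that $v$ is fixed before Player $I$ chooses $e$. By considering the choice $e=0$, we see that the state and register at the start of a phase determine $v$. So there are at most $2^rn$ such vertices, and by (c) at most $n$ are marked. The remainder of a regular play provides the required path. ∎

In the following game, Player $O$ announces a point of the staircase. Player $I$ may then make her use the announced memory, wait for the announced time, or prove that the point belongs to the staircase.

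**Theorem 1.** Let $(S_x)$ be an admissible family of nonempty staircases. Assume that the least bound occurring in $S_x$ is computable in time $2^{\mathrm{poly}(|x|)}$. Then one can compute from $x$, in polynomial time, a Prompt-LTL formula $\varphi_x$ with one occurrence of $\mathbf{F_P}$ and with $\mathcal R(\varphi_x)=S_x$.

*Proof.* Let $k_0$ be the least bound in $S_x$. Increase the polynomial $b$ so that it exceeds $|x|$ and a sufficiently large constant, and so that $k_0$ is computable in time $2^b$. We use the parameters of Section 3.

From $0^\ell$, Player $O$ moves to a *claim* $(n,\kappa,q,\gamma)$. It must satisfy
$$1\le n\le2^{2^b},\qquad k_0\le\kappa\le2^bn.$$
Moreover, $q\le L^{C_2}$ must be an odd prime, and $\gamma^{L^3/2}\equiv-1\pmod q$, so that $\gamma$ has order $L^3$. By Linnik's theorem [13], the least prime congruent to $1$ modulo a given number is bounded by a fixed power of that number. Hence such $q$ and $\gamma$ exist for an absolute constant $C_2$.

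All later vertices record the claim. With his next two moves, Player $I$ selects one of three challenges.

* *Memory.* The play follows a chain of $n$ distinct marked vertices and then enters a sink with self-loops.
* *Time.* The play follows a chain of $\lfloor\kappa/\Lambda\rfloor$ vertices of delay $\Lambda$ and one of delay $\kappa\bmod\Lambda$. It then enters the sink.
* *Proof.* Let $N\le L$ be the least power of two above $2^bn$. Take the network of Lemma 5 for $\mathfrak M$ on $(x,n,\kappa)$, over $\mathbb F_q$. Player $O$ picks a legal label of a fixed node. Repeatedly, Player $I$ names an incident edge bit by bit, where superfluous names denote the first edge. The edge may be used in either direction. Player $O$ picks a legal label at its other end that is compatible with the edge map. A vertex stores only the claim, the current node, its label, and the partial name.

No other vertices are marked or delayed. Malformed vertices, including those with illegal labels, have no successors.

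Vertices fit into a small length $\ell$. Given $x$ and $\rho$, the successor relation is decidable in time polynomial in $\ell$, using [1] for primality. So Lemma 6 applies with $\rho=O(b^2)$. The number $r$ is chosen below, and $\varphi_x$ is the resulting formula.

Let $(n,\kappa)$ be a corner of $S_x$. By (A1), it extends to a claim. By (A2) and Lemma 5, the network has a legal solution. Always choosing labels from this solution gives a closed set with $n$ marked vertices and at most
$$O(1)+(\kappa+1)+N\cdot2^{O(b^2)}=n\cdot2^{O(b^2)}$$
unmarked ones. Choose $r=O(b^2)$, independently of the corner, so that this is at most $(2^r-1)n$. As $b$ is large, $r\le2^b$. No waiting word contains $1^{\kappa+1}$, so $(n,\kappa)\in\mathcal R(\varphi_x)$. This proves $S_x\subseteq\mathcal R(\varphi_x)$.

Conversely, let $(m,k)\in\mathcal R(\varphi_x)$, and take the closed set of Lemma 6.2. It contains a claim $(n,\kappa,q,\gamma)$ and all three challenges to it. The first two challenges show $m\ge n$ and $k\ge\kappa\ge k_0$.

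If $m>2^{2^b}$, then by (A1) the pair $(m,k)$ dominates the corner with bound $k_0$. So it belongs to $S_x$.

Otherwise, the closed set has at most $2^rm\le L$ vertices. For each node, collect the labels with which it occurs under this claim. By closedness and connectivity, these sets form a list assignment with legal labels. By Lemma 5, $\mathfrak M$ accepts $(x,n,\kappa)$. Hence $(n,\kappa)\in S_x$, and therefore $(m,k)\in S_x$. ∎

The assumption on the least bound concerns only the far end of the frontier. Every admissible family satisfies it after adding the pairs above $(2^{2^{b+1}},0)$, and this addition preserves all existing corners.

Some assumption is needed, however. For a language in 2NEXPTIME and a suitable doubly-exponential $N$, let $S_x$ have the single corner $(N,0)$ if $x$ is in the language, and $(N,1)$ otherwise. This family is admissible. Realizability with bound zero is an instance of LTL realizability, so producing the family as in Theorem 1 would put the language into 2EXPTIME.

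## 5 Certifying Frontiers in Nearly Linear Time

For the converse, we have to verify a point of $\mathcal R(\varphi)$ in time nearly linear in $n$. Guessing the strategy is affordable. Taking its product with a counter up to $k$ is not, since $k$ may exceed $n$. Instead, we guess a ranking and check it approximately, by the offline divide-and-conquer method that McCauley et al. [14] use for shortest paths.

Fix a rational $\varepsilon>0$. For a bound $k\ge1$, put
$$j=\lceil k/(c-1)\rceil,\qquad j'=\lceil(1+1/c)j\rceil .$$
Choose constants $c$ and $k_1\ge1$ such that $cj'\le(1+\varepsilon)k$ for all $k\ge k_1$. For $k<k_1$, expanding $\mathbf{F_P}$ into next operators gives an equivalent LTL formula of linear size.

**Lemma 7.** There is a nondeterministic machine that takes $\varphi$, $k$, and a strategy $\sigma$ with $n$ states, and runs in time $n\cdot2^{O(|\varphi|)}\cdot\mathrm{polylog}(n+k+1)$. It accepts if $\sigma$ realizes $\varphi$ with bound $k$. It accepts only if $\sigma$ realizes $\varphi$ with bound $\lfloor(1+\varepsilon)k\rfloor$.

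*Proof.* We use random access, which costs a nondeterministic multi-tape machine only a polylogarithmic factor [8]. For $k<k_1$, LTL model checking suffices. So let $k\ge k_1$.

Form the product of $\sigma$, a free choice of colors, and a Büchi automaton for $\neg\mathrm{rel}_c(\varphi)$. A node also records the current color and whether an accepting state has occurred in the current block. The graph has $h\le n\cdot2^{O(|\varphi|)}$ nodes and edges. An edge that changes the color is a *switch*. It is *accepting* if the block it ends contains an accepting state.

An infinite path from an initial node is *$j$-bad* if it has infinitely many accepting switches and all its blocks have at least $j$ nodes. By Lemma 1, there is no $j$-bad path if $\sigma$ realizes $\varphi$ with bound $k$. If there is no $j'$-bad path, then the coloring with blocks of length exactly $j'$ shows that $\sigma$ realizes $\varphi$ with bound $cj'$.

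A *$j$-ranking* maps nodes to $\{0,\dots,h,\infty\}$, gives initial nodes finite rank, and satisfies the following condition. Suppose that a monochromatic path with at least $j$ nodes starts at a node of finite rank $i$ and is followed by a switch. Then the target of the switch has rank at most $i$, and rank less than $i$ if the switch is accepting.

Such a ranking clearly excludes $j$-bad paths. Conversely, suppose that there are none. Consider the finite paths that are trivial or end with a switch, and whose completed blocks have at least $j$ nodes. If a node is reachable from an initial node by such a path, let its rank be the largest number of accepting switches on such a path starting there. This number is at most $h$, since two accepting switches with the same target would give a $j$-bad path. Giving all other nodes rank $\infty$ yields a $j$-ranking.

The machine guesses ranks and checks that the initial nodes have finite rank. For $0\le i\le h$, let $d_i(v)$ be the largest number of nodes on a monochromatic path from a node of rank at most $i$ to $v$. Cap this value at $j'$, and let it be $-\infty$ if there is no such path. It is nondecreasing in $i$.

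For each switch, let $v$ be its source and $i$ the largest finite rank from which it is forbidden, if there is one. The ranking condition for this switch says $d_i(v)<j$. It therefore suffices to compute estimates with
$$d_i(v)\le e_i(v)\le d_i(v)+(j'-j),$$
and to accept if $e_i(v)<j'$ for all these pairs. Then every $j$-ranking is accepted, and every accepted guess is a $j'$-ranking.

Put $\tau=(j'-j)/(\lceil\log h\rceil+1)$. Capped longest paths can be computed in linear time using strongly connected components. Compute $e_0=d_0$ and $e_h=d_h$ in this way. Then process the interval $[0,h]$ recursively, with all nodes initially *active*. For an interval $[i_0,i_1]$, proceed as follows.

1. Freeze every active $v$ with $e_{i_1}(v)\le e_{i_0}(v)+\tau$. Its estimate inside the interval is $e_{i_1}(v)$.
2. If $i_1-i_0\ge2$, let $i$ be the midpoint. Compute capped longest monochromatic paths among the active nodes. A path may start with value $1$ at a node of rank at most $i$, or enter from a frozen node with that node's estimate.
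3. Clamp each result to $[e_{i_0}(v),e_{i_1}(v)]$ to obtain $e_i(v)$, and recurse on both halves.

By monotonicity of $d_i$, freezing never underestimates, and it adds at most $\tau$ to the error. Steps 2 and 3 never underestimate and do not increase the maximal error. So the total error is at most $j'-j$.

Clamping keeps the computed estimates of a node monotone in $i$. On each level of the recursion, a node therefore survives step 1 in at most $j'/\tau+1=O(\log h)$ intervals. Each of these costs time proportional to its in-degree plus one. In total, there are $O(h\log^2h)$ operations. ∎

**Theorem 2.** For every rational $\varepsilon>0$, there is an admissible family $(S_\varphi)$, indexed by the Prompt-LTL formulas, such that $S_\varphi\subseteq\mathcal R(\varphi)$ and
$$(n,k)\in\mathcal R(\varphi)\quad\text{implies}\quad(n,\lfloor(1+\varepsilon)k\rfloor)\in S_\varphi .$$

*Proof.* Let $k^*$ be the doubly-exponential bound of Proposition 1.1. For $k_1\le k\le k^*$, consider the game for $\mathrm{rel}_c(\varphi)$ in which the coloring is fixed to have blocks of length $j'$. For $k<k_1$, consider the game for the expanded formula.

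As in [19, Lemma 3], this game reduces to a parity game of doubly-exponential size with exponentially many priorities. So it can be solved in doubly-exponential time. By Lemma 1, Player $O$ wins it if $\varphi$ is realizable with bound $k$. If she wins it, she realizes $\varphi$ with bound $\lfloor(1+\varepsilon)k\rfloor$ and doubly-exponential memory. Let $N_0=2^{2^{O(|\varphi|)}}$ exceed this time, this memory, and $k^*$.

On input $(\varphi,n,k')$, the machine guesses $k$ with $k'=\lfloor(1+\varepsilon)k\rfloor$. It checks that $n\le N_0$ and that $k$ obeys the bound of Proposition 1.2. Then it guesses a strategy with $n$ states and applies Lemma 7. If $n=N_0$ and $k\le k^*$, it may solve the game above instead.

Let $S_\varphi$ be the upward closure of the accepted pairs. Then $S_\varphi\subseteq\mathcal R(\varphi)$. Every corner is an accepted pair, and $\log n\le2^{O(|\varphi|)}$ for such pairs. This gives (A1) and (A2).

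Let $(n,k)\in\mathcal R(\varphi)$. If $n\le N_0$, decrease $k$ by Proposition 1.2 if necessary and use the first test. If $n>N_0$, then $\varphi$ is realizable with bound $\min(k,k^*)$, and we use the second test. In both cases, an accepted pair lies below $(n,\lfloor(1+\varepsilon)k\rfloor)$. ∎

## 6 Counting and Approximating Pareto Positions

With Theorem 1, exhibiting a tradeoff only requires writing down a staircase. In our first example, every additional state saves exactly one step of waiting, over a doubly-exponential range.

**Corollary 1.** For every $m$, there is a formula of size polynomial in $m$ whose Pareto positions are exactly the pairs $(N+i,N-i)$ with $0\le i\le N$, where $N=2^{2^m}$.

*Proof.* For $|x|=m$, let $S_x=\{(n,k):n\ge N\text{ and }n+k\ge2N\}$. This family is admissible, and its least bound is zero. ∎

The second example uses the nondeterminism in (A2).

**Corollary 2.** Fix an integer $c\ge2$. Given a formula $\varphi$ and a number $m\ge1$ in unary, put $N=2^{2^m}$ and $N'=2^{(\log N)^c}$. It is 2NEXPTIME-hard to distinguish the following two cases.

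1. The only Pareto position of $\varphi$ is $(N,0)$.
2. The Pareto positions of $\varphi$ are $(N,N)$ and $(N',0)$.

It is also 2NEXPTIME-hard to distinguish LTL formulas whose smallest strategy has $N$ states from those whose smallest strategy has $N'$ states.

*Proof.* Given a language in 2NEXPTIME, choose a polynomial $m=m(|x|)$ such that it is accepted in nondeterministic time $N$. Let $S_x$ have the corner of case 1 if $x$ is in the language, and the corners of case 2 otherwise. The machine for (A2) always accepts $(N,N)$ and $(N',0)$. It accepts $(N,0)$ after guessing an accepting run on $x$. Now apply Theorem 1.

For the last claim, delete the operator $\mathbf{F_P}$, which amounts to fixing the bound zero. ∎

Suppose that 2EXPTIME $\neq$ 2NEXPTIME. Then no doubly-exponential time algorithm can tell whether a formula has any tradeoff at all. Nor can it approximate the best bound under a memory budget $N$: it cannot separate bound $0$ from bound $N$, even if it may exceed the budget quasi-polynomially. This contrasts with the factor of two that is attainable when memory is unrestricted [19].

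## 7 Conclusion

We have shown that every admissible family of nonempty staircases with least bounds computable in exponential time is produced exactly by Prompt-LTL formulas of polynomial size. Conversely, all frontiers are admissible up to a factor $1+\varepsilon$ in the bound. Thus frontiers can have doubly-exponentially many positions, and approximating them is 2NEXPTIME-hard.

Three questions remain open. First, we do not know whether the factor $1+\varepsilon$ in Theorem 2 can be removed. Second, we have not determined which least bounds can be combined with a given admissible frontier. Third, the exact state counts in Lemma 6 rely on a growing number of propositions, and a fixed alphabet may impose further restrictions. Finally, Lemma 5 concerns soundness against lists of labels, like the combinatorial gap theorem of Barto and Kozik [3], and it may be useful outside synthesis.
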